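# Frozen Feedback Fits Generic Data in Wide Deep ReLU Networks Beyond the Kernel Regime: A Perceptron Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Align-ada is a backpropagation-free learning rule that replaces the feedback Jacobian of a network by its value at initialization. Its original guarantee is confined to the Neural Tangent Kernel (NTK) regime. We prove global convergence with no restriction on how far the weights move. We consider bias-free ReLU networks with scalar output and a fixed number $L\ge2$ of hidden layers, trained on $n$ generic unit inputs. The feedback is the Jacobian of a Gaussian network whose width is at least polynomial in $n$ and in the inverse of a genericity parameter. With high probability over this feedback, online Align-ada with the hinge loss stops after finitely many updates, for every labeling, all starting weights and all constant positive learning rates. Under the maximal update parameterization, the number of updates has a polynomial bound independent of width, and every hidden layer moves by an amount that does not vanish with width. In continuous time, the time average of any smooth, nonnegative, convex loss tends to its infimum. For linearly separable data we obtain a mistake bound independent of $n$, at a width logarithmic in $n$ for fixed margin.

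## 1. Introduction

Most convergence proofs for deep networks show that training changes the network very little. In the NTK regime (Jacot et al., 2018), hidden features stay close to their initial values and learning reduces to a linear method. This is a serious restriction for learning rules intended as models of the brain. A feedback pathway exists to change hidden features, and the theory ends when those changes become large.

Boopathy and Fiete (2022) observed that, in the NTK regime, the feedback Jacobian can be computed once and then reused. Their rule Align-ada combines this frozen Jacobian with the current presynaptic activity. They proved that it follows gradient descent at infinite width over finite times, and left other infinite-width limits open. In their experiments under standard parameterization, Align-ada fell behind backpropagation but continued to learn. This raises the question of whether a frozen Jacobian can still train a network once it no longer resembles the true Jacobian.

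We show that it can. The guarantee has the form of the perceptron convergence theorem (Novikoff, 1962): it holds from every starting point, at every learning rate and in every order of presentation. The corresponding statement for backpropagation is false. To our knowledge, it is the first guarantee of this form for a rule that trains all layers of a deep ReLU network on arbitrary labels.

Our results concern fully connected, bias-free ReLU networks with scalar output, and hold with high probability over the frozen Jacobian. The contributions are as follows.

- We give two inequalities on frozen feedback that force the integrated error to grow sublinearly. The Jacobian of a Gaussian network satisfies them for generic inputs, polynomial width and at least two hidden layers (Propositions 1 and 2).
- Under these conditions, we bound the number of online hinge-loss updates, allowing for label noise and relabeling (Theorem 1). The bound is independent of width in the maximal update regime (Corollary 1).
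- Under the same conditions, we prove convergence of the time-averaged loss in continuous time, including for the squared error (Theorem 2).
- For any unit inputs separated with margin $\gamma$, we prove a mistake bound of order $\gamma^{-2^{L+1}}$, at a width polynomial in $1/\gamma$ and logarithmic in $n$ (Theorem 3).

## 2. Related Work

**Wide neural networks.** The maximal update parameterization of Yang and Hu (2021) retains feature learning at infinite width, but global convergence is much harder to establish there than in the NTK regime. Chizat and Bach (2018), for two layers, and Chen et al. (2025), for deep networks, show at infinite width that training is globally optimal if it converges. Chen, Vanden-Eijnden and Bruna (2022) prove linear convergence with feature learning when one hidden layer is trained. Tsipory et al. (2026) approach global convergence in deep networks through a thermodynamic argument. These works concern gradient-based training. We treat a deterministic rule that is not a gradient method, at finite width and with every layer trained.

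**Biologically-plausible learning.** Feedback alignment (Lillicrap et al., 2016) and direct feedback alignment (Nøkland, 2016) use fixed random feedback weights. Convergence has been proved for classes of linear networks (Lillicrap et al., 2016; Baldi et al., 2018; Girotti et al., 2021) and for two-layer networks in the kernel regime (Song et al., 2021). Bordelon and Pehlevan (2023) derive mean-field equations for several such rules in the feature-learning regime, without a global convergence theorem. The linear analyses rest on a conserved quadratic relation between adjacent layers. We borrow this relation and show that an inequality version of it survives ReLU nonlinearities.

**Perceptron arguments.** Novikoff's proof compares a square-root upper bound on the weight norm with a linear lower bound. Brutzkus et al. (2018) extend it to two-layer leaky ReLU networks with a fixed readout and linearly separable data. We use the same upper bound on the readout; our contribution is the lower bound through a stack of changing layers. Our rescaling of long trajectories resembles the stability method of Borkar and Meyn (2000). The analysis of the Jacobian uses Gaussian conditioning (Bolthausen, 2014) and the small-ball method (Mendelson, 2015).

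## 3. Frozen Feedback and Integrated Error

This section defines the rule, isolates the property of frozen feedback that we need, and shows that this property controls the integrated error. Constants $C,c>0$ depend only on the number $L$ of hidden layers and may change between occurrences. Unmarked norms are Euclidean norms or operator norms.

### 3.1 The Align-ada rule

Let $x_1,\dots,x_n\in\mathbb R^d$ be unit vectors, with $n\ge2$. Put $X=[x_1,\dots,x_n]$ and $K=X^\top X$. For $\sigma(z)=\max(z,0)$, the network is

$$
h_0(x)=x,\qquad h_l(x)=\sigma(W_lh_{l-1}(x))\in\mathbb R^m\quad(1\le l\le L),\qquad f(x)=a^\top h_L(x).
$$

Write $H_l=[h_l(x_1),\dots,h_l(x_n)]$ and $F=H_L^\top a$.

The feedback comes from a *reference network* of the same shape with independent $N(0,1/m)$ weights. Column $i$ of $G_l\in\mathbb R^{m\times n}$ is the gradient of the reference output at $x_i$ with respect to the preactivations of layer $l$. The matrices $G_l$ never change. Given an error vector $e\in\mathbb R^n$ and learning rates $\eta_l>0$, Align-ada prescribes

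$$
\Delta W_l=\eta_l\,G_l\operatorname{diag}(e)H_{l-1}^\top,\qquad \Delta a=\eta_{L+1}H_Le. \tag{1}
$$

Boopathy and Fiete start training at the reference network. We allow any starting weights, and consider two modes of training. Each has a *training length* $S$ and an *integrated error* $\delta\in\mathbb R^n$.

- **Online mode.** Examples $(x_i,y)$ with $y\in\{\pm1\}$ arrive in any order, possibly adaptively. If $yf(x_i)<1$, all layers are updated simultaneously by (1), with $e_i=y$ and the other coordinates of $e$ zero. In particular, every mistake causes an update. Here $S$ counts the updates and $\delta$ is the sum of their error vectors.
- **Flow mode.** The right sides of (1) are time derivatives, and $e=-\nabla\mathcal L(F)$ for a convex loss $\mathcal L:\mathbb R^n\to[0,\infty)$ with Lipschitz gradient. Here $S=\int_0^t(1+\|e\|_1)$ and $\delta=\int_0^te$.

Let $R\ge2$ be any number such that

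$$
\max_i\|W_1^{(0)}x_i\|,\quad \max_{l\ge2}\|W_l^{(0)}\|,\quad \|a^{(0)}\|,\quad \max_l\eta_l,\quad \max_l\eta_l^{-1}\ \le\ R. \tag{2}
$$

In flow mode, $R$ also bounds $\mathcal L(0)$ and the Lipschitz constant of $\nabla\mathcal L$.

Since $\sigma$ is positively homogeneous, the width factors in the NTK and standard parameterizations can be absorbed into the starting weights and learning rates. The maximal update parameterization corresponds to starting at the reference network with all $\eta_l=1$.

### 3.2 Excitation by a frozen Jacobian

Call the feedback *bounded* if every column of every $G_l$ has norm at most $3^L$. For $Q\ge1$, call it *$Q$-exciting* if it is bounded and, for all $N\in\mathbb R^{n\times n}$ and $w,\delta\in\mathbb R^n$,

$$
|\mathbf 1^\top Nw|\le Q\,\|\sigma(G_lN)w\|\qquad(1\le l\le L), \tag{E1}
$$

$$
\|\delta\|_\infty\|w\|_\infty\le Q\,\|\sigma(G_1\operatorname{diag}(\delta)K)w\|\qquad\text{whenever }\|X\delta\|\le\tfrac12\|\delta\|_\infty. \tag{E2}
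$$

Condition (E1) says that the nonlinearity cannot hide a linear signal. Condition (E2) concerns integrated errors that are nearly invisible to linear functions of the input. It says that they produce first-layer features of full rank.

Call the inputs *$\rho$-generic* if every $2\times2$ minor of $K$ has absolute value at least $\rho>0$. For $d\ge2$, almost every choice of inputs is $\rho$-generic for some $\rho$. Indeed, each minor is analytic in the inputs, and is nonzero when they are pairwise nonparallel vectors in a plane.

**Proposition 1.** *Let $\zeta\in(0,1)$.*

*(a) Suppose that $L\ge2$ and that the inputs are $\rho$-generic. Put $P=n/(\rho\zeta)$. If $m\ge P^C$, then with probability at least $1-\zeta$ the feedback is $P^C$-exciting.*

*(b) Let $L\ge1$ and $\varepsilon\in(0,1)$, with arbitrary unit inputs. If $m\ge C\varepsilon^{-4}\log(n/\zeta)$, then with probability at least $1-\zeta$ the feedback is bounded, and there are vectors $c_l$ with $\|c_l\|\le C$ such that*

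$$
|c_l^\top\sigma(G_lw)-\mathbf 1^\top w|\le\varepsilon\|w\|_1\qquad\text{for all }w\in\mathbb R^n,\ 1\le l\le L.
$$

*Proof.* The proof is in Appendix A. ∎

### 3.3 Sublinear growth of the integrated error

Throughout, put $\theta=4^{-L}/2$.

**Proposition 2.** *Suppose that the feedback is $Q$-exciting. In either mode of training, at all times,*

$$
\|\delta\|_\infty\le C\,Q\,R^{2\theta}S^{1-\theta}.
$$

*Proof.* The proof is in Appendix B. ∎

### 3.4 Discussion

Under frozen feedback, the change in each weight matrix is exactly $G_l$ times an error-weighted sum of past input activities. This is the structure behind the input-weight alignment of Boopathy and Fiete. They use it when the changes are small. We use it when training has lasted so long that the starting weights are negligible on the scale of the run.

The perceptron bound on the readout shows that the error-weighted activity of the last hidden layer must largely cancel over time. Condition (E1) passes this cancellation down one layer at a time. At the input, it says that $X\delta$ is small. If $\delta$ were nevertheless large, (E2) would give first-layer features of full rank, and their error-weighted activity could not cancel. No step requires an update to decrease the loss.

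## 4. Frozen Feedback Produces Global Convergence

Our main result covers fixed labels, noisy labels and sequences of tasks. A stream of examples has *$J$ phases and $E$ label errors* if it can be divided into $J$ consecutive parts, each assigned a labeling of the $n$ inputs, so that at most $E$ presented labels disagree with the labeling of their part.

**Theorem 1.** *Suppose that $L\ge2$, that the inputs are $\rho$-generic, and that $m\ge P^C$, where $P=n/(\rho\zeta)$. With probability at least $1-\zeta$ over the reference network, the following holds for all starting weights, all positive learning rates and all streams. If the stream has $J$ phases and $E$ label errors, online Align-ada makes at most*

$$
4E+R^2(JP)^C
$$

*updates.*

*Proof.* This and the remaining results of the section are proved in Appendix C. ∎

For a fixed labeling, training therefore stops after at most $R^2P^C$ updates. If every example is presented infinitely often, the final network satisfies $y_if(x_i)\ge1$ for all $i$. The required width does not depend on the labels, the learning rates or the starting weights. In particular, the starting weights may be independent of the reference network, so convergence does not require the initial weight transport.

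**Corollary 1.** *Under the assumptions of Theorem 1, start at the reference network, take all $\eta_l=1$, and use a fixed labeling. With probability at least $1-\zeta$, there are at most $P^C$ updates. Moreover, if $x$ is the first input presented, then at all later times*

$$
\|(W_l-W_l^{(0)})h_{l-1}^{(0)}(x)\|\ge P^{-C}\qquad(1\le l\le L).
$$

The initial preactivations have norm at most $C$, and neither bound in the corollary involves $m$. Thus the convergence takes place outside the NTK regime at arbitrarily large width.

**Theorem 2.** *Under the assumptions of Theorem 1, with probability at least $1-\zeta$, the following holds for all starting weights, positive learning rates and losses allowed in flow mode. The flow exists for all time, and for every $t\ge1$ and $F^*\in\mathbb R^n$,*

$$
\frac1t\int_0^t\mathcal L(F^{(s)})\,ds\le\mathcal L(F^*)+(RP)^C(1+\|F^*\|_\infty)\,t^{-\theta}.
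$$

For the squared error, take $F^*$ to be the target vector. The time-averaged training loss then tends to zero at a polynomial rate.

The bounds above grow with $n$, as they must for arbitrary labels. A margin removes this dependence and the genericity assumption.

**Theorem 3.** *Let $L\ge1$, $\gamma\in(0,1]$ and $m\ge C\gamma^{-2^{L+2}}\log(n/\zeta)$, with arbitrary unit inputs. With probability at least $1-\zeta$, the following holds for all starting weights and positive learning rates. If some unit vector $x_*$ satisfies $y\,x_*^\top x\ge\gamma$ for every example $(x,y)$ in the stream, online Align-ada makes at most*

$$
CR^2\gamma^{-2^{L+1}}
$$

*updates.*

Setting $L=0$ in the exponent gives Novikoff's $\gamma^{-2}$. The dimension $d$ is unrestricted, so the inputs may themselves be fixed nonlinear features.

**Comparison with other rules.** Theorem 1 fails for backpropagation, even from the Gaussian start. Take a typical reference network, for which $|f(x_1)|<1$ and the readout weights and last-layer preactivations at $x_1$ are nonzero. Make $\eta_L$ large and then make the other rates sufficiently small. Present $(x_1,+1)$ once and $(x_1,-1)$ thereafter. The first update silences the active last-layer units with negative readout weights, and the next two silence the rest. From then on, $f(x_1)=0$ and the gradient vanishes, so the margin is violated forever.

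Feedback alignment and direct feedback alignment also multiply their feedback by the current activation derivatives. They cannot leave a state in which all first-layer preactivations are negative.

Simply removing these derivatives is not enough. If the feedback is independent of the input and $W_1^{(0)}=0$, then $W_1$ always has rank at most one. The network can then fit only constant or linearly separable labelings. Align-ada avoids both failures because its feedback is frozen and also depends on the input.

**Limitations.** The exponents in our bounds deteriorate exponentially with depth. Theorems 1 and 2 concern the training inputs and do not show that the learned features generalize. Theorem 2 controls the time average of the loss and does not assert convergence of the weights. We do not treat biases, convolutions, normalization layers or adaptive optimizers.

## 5. Conclusion

For sufficiently wide ReLU networks with at least two hidden layers and generic inputs, one frozen Jacobian suffices to fit every labeling with the hinge loss, from any starting weights and at any constant positive learning rates. This includes the maximal update regime, where the number of updates is bounded independently of width. The guarantee comes from the accumulation of error-weighted activity in the weights, and does not require the rule to approximate backpropagation.

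## References

Baldi, P., Sadowski, P., and Lu, Z. Learning in the machine: Random backpropagation and the deep learning channel. *Artificial Intelligence*, 2018.

Bartlett, P., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.

Bolthausen, E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 2014.

Boopathy, A. and Fiete, I. How to train your wide neural network without backprop: An input-weight alignment perspective. *ICML*, 2022.

Bordelon, B. and Pehlevan, C. The influence of learning rule on representation dynamics in wide neural networks. *ICLR*, 2023.

Borkar, V. and Meyn, S. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM Journal on Control and Optimization*, 2000.

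Brutzkus, A., Globerson, A., Malach, E., and Shalev-Shwartz, S. SGD learns over-parameterized networks that provably generalize on linearly separable data. *ICLR*, 2018.

Chen, Z., Vanden-Eijnden, E., and Bruna, J. On feature learning in neural networks with global convergence guarantees. *ICLR*, 2022.

Chen, Z., Yang, G., Zhao, Q., and Gu, Q. Global convergence and rich feature learning in $L$-layer infinite-width neural networks under $\mu$P parametrization. *ICML*, 2025.

Chizat, L. and Bach, F. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

Girotti, M., Mitliagkas, I., and Gidel, G. Convergence analysis and implicit regularization of feedback alignment for deep linear networks. arXiv:2110.10815, 2021.

Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

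Lillicrap, T., Cownden, D., Tweed, D., and Akerman, C. Random synaptic feedback weights support error backpropagation for deep learning. *Nature Communications*, 2016.

Mendelson, S. Learning without concentration. *JACM*, 2015.

Nøkland, A. Direct feedback alignment provides learning in deep neural networks. *NeurIPS*, 2016.

Novikoff, A. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

Oymak, S. and Soltanolkotabi, M. Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. *IEEE Journal on Selected Areas in Information Theory*, 2020.

Song, G., Xu, R., and Lafferty, J. Convergence and alignment of gradient descent with random backpropagation weights. *NeurIPS*, 2021.

Tsipory, M., Gaash, O., Harel, I., Srebro, N., and Soudry, D. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.

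Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Yang, G. and Hu, E. Tensor Programs IV: Feature learning in infinite-width neural networks. *ICML*, 2021.

# Appendix

## A. Proof of Proposition 1

Both parts use the identity

$$
\sigma(z)-\sigma(-z)=z. \tag{3}
$$

For part (a), we show that small blocks of rows of $G_l$ are close in total variation to independent samples from a symmetric law. A VC bound then turns probability estimates for one row into inequalities for all $N$ and $w$. Part (b) needs only symmetry and concentration. The standard concentration inequalities used below can be found in Vershynin (2018).

Let $V_1,\dots,V_L$ and $v$ be the reference weights and readout. Put $Y_0=X$, $Y_l=\sigma(V_lY_{l-1})$ and $D_l=\mathbb 1\{V_lY_{l-1}>0\}$. With $\odot$ denoting the entrywise product,

$$
G_L=D_L\odot(v\mathbf 1^\top),\qquad G_l=D_l\odot(V_{l+1}^\top G_{l+1}).
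$$

With probability at least $1-Ce^{-cm}$, we have $\|v\|\le3$ and $\|V_l\|\le3$ for $l\ge2$. The feedback is then bounded.

The following is a standard Hermite argument; see Oymak and Soltanolkotabi (2020).

**Lemma 1.** *Let $z\in\mathbb R^n$ be centered Gaussian with variances at most $1$. Suppose that every $2\times2$ principal block of its covariance is $\succeq\kappa I$, where $\kappa>0$. If $\phi$ is $\sigma$ or the step function $\mathbb 1\{\cdot>0\}$, then*

$$
\mathbb E\,\phi(z)\phi(z)^\top\succeq c(\kappa/n)^4I.
$$

*Proof.* Normalize the coordinates to unit variance. By homogeneity, undoing this costs at most a factor $\kappa$ in the lower bound. The correlation matrix $A$ has off-diagonal entries of absolute value at most $1-\kappa$. The normalized second-moment matrix is $\sum_r\phi_r^2A^{\odot r}$, where $\phi_r$ are the normalized Hermite coefficients, and every term is positive semidefinite.

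For the step function and odd $r$, we have $\phi_r^2=((r-2)!!)^2/(2\pi r!)\ge cr^{-3/2}$. Integration by parts gives $\sigma_r^2\ge cr^{-5/2}$ for even $r\ge2$. Choose $r\in[n/\kappa,3n/\kappa]$ of the required parity. Then $(n-1)(1-\kappa)^r\le1/2$, so $A^{\odot r}\succeq I/2$. This term gives the bound. ∎

### Part (a)

Below, "with high probability" means with failure probability at most $C\zeta$ when $m\ge P^C$. We replace $\zeta$ by $\zeta/C$ at the end. Since $P\ge2$, constants can be absorbed into powers of $P$.

**Step 1: forward Gram matrices.** Put $K_l=Y_l^\top Y_l$. Given $Y_{l-1}$, the rows of $\sqrt m\,V_lY_{l-1}$ are independent copies of $z\sim N(0,K_{l-1})$. Thus $K_l$ is an average of $m$ independent matrices with mean $\mathbb E\,\sigma(z)\sigma(z)^\top$. The diagonal of this mean is half that of $K_{l-1}$. By (3) and the symmetry of $z$,

$$
\mathbb E(w^\top z)^2\le4\,\mathbb E(w^\top\sigma(z))^2,
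$$

so the mean is $\succeq K_{l-1}/4$.

The $2\times2$ principal blocks of $K_0$ are $\succeq(\rho/2)I$. By Chebyshev's inequality and induction, with high probability every $K_l$ has diagonal at most $1$ and $2\times2$ principal blocks $\succeq5^{-l}(\rho/2)I$. Also, with high probability every column of every $D_l$ contains at least $m/3$ ones.

**Step 2: backward Gram matrices.** Put $\Gamma_l=G_l^\top G_l$. Given $Y_{L-1}$, the matrix $\Gamma_L$ is an average of $m$ independent matrices with mean $\mathbb E\chi\chi^\top$, where $\chi=\mathbb 1\{z>0\}$ and $z\sim N(0,K_{L-1})$. Lemma 1 and Chebyshev's inequality give $\Gamma_L\succeq c(\rho/n)^4I$ with high probability.

Fix $l<L$, and let $\Pi$ project orthogonally onto the column span of $Y_l$. Its rank is at most $n$. Let $\mathcal F$ be generated by $V_{l+1}\Pi$ and all reference weights other than $V_{l+1}$. Then $\Pi$, $D_l$ and $G_{l+1}$ are $\mathcal F$-measurable. For an independent copy $V'$ of $V_{l+1}$, the matrix

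$$
\widetilde V=V_{l+1}(I-\Pi)+V'\Pi
$$

has independent $N(0,1/m)$ entries and is independent of $\mathcal F$. We have

$$
V_{l+1}^\top G_{l+1}=(I-\Pi)\widetilde V^\top G_{l+1}+\Omega,\qquad \Omega=\Pi V_{l+1}^\top G_{l+1}, \tag{4}
$$

and $\Omega$ is $\mathcal F$-measurable.

Each column of $\Omega$ has the form $\Pi Av$, where $A$ is a product of hidden weight matrices and diagonal gates. Both $\Pi$ and $A$ are independent of $v$, and $\mathbb E\|A\|^2\le C$. Hence $\mathbb E\|\Omega\|_F^2\le Cn^2/m$. Conditioning on $\mathcal F$ gives the same bound for $\mathbb E\|\Pi\widetilde V^\top G_{l+1}\|_F^2$. It follows that $\widetilde G_l=D_l\odot(\widetilde V^\top G_{l+1})$ satisfies

$$
\mathbb E\|G_l-\widetilde G_l\|_F^2\le Cn^2/m.
$$

Given $\mathcal F$, the rows of $\widetilde V^\top G_{l+1}$ are independent $N(0,\Gamma_{l+1}/m)$. By Step 1 and the Schur product theorem,

$$
\mathbb E[\widetilde G_l^\top\widetilde G_l\mid\mathcal F]=(D_l^\top D_l/m)\odot\Gamma_{l+1}\succeq\tfrac13\lambda_{\min}(\Gamma_{l+1})I.
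$$

When $G_{l+1}$ is bounded, each entry has conditional variance at most $C/m$. Chebyshev's and Markov's inequalities, applied downward from $l=L-1$, give $\lambda_{\min}(\Gamma_l)\ge\lambda_{\min}(\Gamma_{l+1})/4$ with high probability. Thus, with high probability, at every layer

$$
\Gamma_l\succeq\lambda I,\quad\text{where }\lambda=c(\rho/n)^4,\qquad\text{and, for }l<L,\quad m\|\Omega\|_F^2\le n^2/\zeta. \tag{5}
$$

**Step 3: representative blocks.** Fix $l$, and let $\chi_j$ be row $j$ of $D_l$. We write row $j$ of $\sqrt m\,G_l$ as $\chi_j\odot\Lambda\xi_j$, as follows.

- For $l<L$, put $\Lambda=\Gamma_{l+1}^{1/2}$, and let $\xi_j$ be row $j$ of $\sqrt m\,V_{l+1}^\top G_{l+1}\Lambda^{-1}$.
- For $l=L$, let $\Lambda$ have first column $\mathbf 1$ and all other columns zero. Let $\xi_j$ have first coordinate $\sqrt m\,v_j$, and fill its other coordinates with fresh standard Gaussians.

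Let $\nu$ be the law of $(\chi,\xi)$, where $\chi=\mathbb 1\{z>0\}$ and the vectors $z\sim N(0,K_{l-1})$ and $\xi\sim N(0,I_n)$ are independent. Consider the sets

$$
\Big\{(\chi,\xi):\ \sum_{i=1}^nw_i\,\sigma(\chi^\top A_i\xi)\ge s\Big\},\qquad A_i\in\mathbb R^{n\times n},\ w\in\mathbb R^n,\ s\in\mathbb R. \tag{6}
$$

These are threshold sets of one-hidden-layer ReLU networks with input $\chi\xi^\top$ and $O(n^3)$ parameters. Such networks with $W$ parameters have VC dimension $O(W\log W)$ (Bartlett et al., 2019). The class (6) therefore has VC dimension at most $Cn^4$.

Let $p=P^{-C}$ be the number fixed in Step 4. Call a set of pairs *representative* if it meets every set (6) of $\nu$-measure at least $p$. By the $\varepsilon$-net theorem (Blumer et al., 1989), $k$ independent draws from $\nu$ are representative with probability at least $1-\zeta$ whenever

$$
k\ge Cp^{-1}\big(n^4\log(2/p)+\log(2/\zeta)\big).
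$$

Fix such a $k\le P^C$, and form $M=\lfloor m/k\rfloor$ disjoint blocks of $k$ rows.

For $l=L$, given $Y_{L-1}$, each block consists of independent draws from $\nu$. For $l<L$, the same would be true given $Y_{l-1}$ if the $\xi_j$ were replaced by fresh standard Gaussians. We bound the cost of this replacement.

By (4), given $\mathcal F$, the matrix $(\xi_j)_{j\in B}$ for a block $B$ is Gaussian with mean $\sqrt m\,\Omega_B\Lambda^{-1}$. Its columns are independent, each with covariance $I-\Pi_{BB}$. The Gaussian relative entropy formula and Pinsker's inequality bound its total variation distance from a standard Gaussian matrix by

$$
C\big(\sqrt{m/\lambda}\,\|\Omega_B\|_F+\sqrt n\operatorname{tr}\Pi_{BB}\big).
$$

The bound is trivial if $\operatorname{tr}\Pi_{BB}>1/2$. Here we work on the $\mathcal F$-measurable event where $\Gamma_{l+1}\succeq\lambda I$ and $m\|\Omega\|_F^2\le n^2/\zeta$. On this event, the average of the bound over blocks is at most

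$$
C\big(n/\sqrt{\lambda\zeta M}+n^{3/2}/M\big)\le\zeta.
$$

The expected fraction of nonrepresentative blocks on this event is thus at most $2\zeta$. By Markov's inequality, with high probability at least half the blocks at every layer are representative.

For $N$ with columns $N_i$, put $\psi(g)=\sum_iw_i\sigma(g^\top N_i)$. Let $g=\chi\odot\Lambda\xi$, with $(\chi,\xi)\sim\nu$ and $\Lambda$ held fixed. Both sets $\{\pm\psi(g)\ge s\}$ have the form (6). There are at least $m/(4k)$ representative blocks, so simultaneously for all $N$, $w$ and $s>0$,

$$
\nu(|\psi(g)|\ge s)\ge2p\quad\Longrightarrow\quad\|\sigma(G_lN)w\|\ge\frac{s}{2\sqrt k}. \tag{7}
$$

**Step 4: the two inequalities.** For (E1), put $q=Nw$. By (3), $\psi(g)-\psi(-g)=g^\top q$. Since $g$ is symmetric,

$$
\nu(|\psi(g)|\ge s/2)\ge\tfrac12\,\nu(|g^\top q|\ge s).
$$

If $l=L$, then $\chi$ and $\mathbf 1-\chi$ have the same law. Hence $|\chi^\top q|\ge|\mathbf 1^\top q|/2$ with probability at least $1/2$, and $|g^\top q|\ge|\mathbf 1^\top q|/4$ with probability at least $1/4$.

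If $l<L$, choose $i$ with $|q_i|\ge|\mathbf 1^\top q|/n$. With probability $1/2$ we have $\chi_i=1$. Given any such $\chi$, the variable $g^\top q$ is Gaussian with variance at least $\lambda q_i^2$. Hence $|g^\top q|\ge\sqrt\lambda\,|\mathbf 1^\top q|/(2n)$ with probability at least $1/4$. In both cases, (7) gives (E1) provided $p\le1/16$.

For (E2), take $l=1<L$ and $N=\operatorname{diag}(\delta)K$. By homogeneity, assume $\|\delta\|_\infty=\|w\|_\infty=1$. Since $\|X\delta\|\le1/2$, there are distinct indices $i_1,i_2$ with $|\delta_{i_1}|=1$ and $|\delta_{i_2}|\ge1/(2n)$. If $\varphi$ is the angle between the corresponding inputs, then

$$
\nu(\chi_{i_1}=\chi_{i_2}=1)=\frac{\pi-\varphi}{2\pi}\ge\frac{\sin\varphi}{2\pi}\ge\frac{\sqrt\rho}{2\pi}.
$$

Given any such $\chi$, the vector $N^\top g=K\operatorname{diag}(\delta\odot\chi)\Lambda\xi$ is centered Gaussian with variances at most $Cn^2$. By (5), its covariance dominates

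$$
\frac{\lambda}{4n^2}\big(K_{\cdot i_1}K_{\cdot i_1}^\top+K_{\cdot i_2}K_{\cdot i_2}^\top\big).
$$

Every $2\times2$ submatrix of $K$ has norm at most $2$ and determinant at least $\rho$ in absolute value. Its least singular value is therefore at least $\rho/2$. Consequently, every $2\times2$ principal block of this covariance is $\succeq\lambda\rho^2I/(16n^2)$.

After rescaling, Lemma 1 gives $\mathbb E[\psi^2\mid\chi]\ge P^{-C}$. Also $\mathbb E[\psi^4\mid\chi]\le P^C$. The Paley–Zygmund inequality now yields

$$
\nu(|\psi|\ge P^{-C})\ge P^{-C}.
$$

These exponents do not depend on $p$, $k$ or $m$. Choose $p=P^{-C}\le1/16$ below half this probability bound. Then (7) gives (E2). ∎

### Part (b)

Fix $l$. Let $D_{k,i}$ be the diagonal matrix formed from column $i$ of $D_k$. Column $i$ of $G_l$ is $A_iv$, where

$$
A_i=D_{l,i}V_{l+1}^\top D_{l+1,i}\cdots V_L^\top D_{L,i}.
$$

Put $U=V_{l+1}^\top\cdots V_L^\top$, with $U=I$ if $l=L$.

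We first compute a trace. We have $U^\top A_i=T_L$, where $T_l=D_{l,i}$ and $T_k=V_kT_{k-1}V_k^\top D_{k,i}$. Let $r_j$ be the rows of $V_k$, and let $h$ be column $i$ of $Y_{k-1}$. This column is nonzero except with probability at most $L2^{-m}$. Then

$$
\operatorname{tr}T_k=\sum_{j=1}^m(r_j^\top T_{k-1}r_j)\,\mathbb 1\{r_j^\top h>0\}.
$$

Condition on lower layers for which $h\ne0$ and $\|T_{k-1}\|\le C$. The summands are independent with bounded subexponential norm. By the symmetry $r_j\mapsto-r_j$, each has mean $\operatorname{tr}T_{k-1}/(2m)$. Similarly, $\operatorname{tr}T_l$ is binomial with mean $m/2$. Bernstein's inequality gives, except with probability $Cne^{-c\varepsilon^2m}$,

$$
\big|\operatorname{tr}(U^\top A_i)/m-2^{-(L-l+1)}\big|\le C\varepsilon\qquad\text{for all }i. \tag{8}
$$

Now condition on hidden weights satisfying (8) and the norm bounds. Fix $\|w\|_1\le1$ and put $A_w=\sum_iw_iA_i$. By (3) and the symmetry of $v$,

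$$
\mathbb E_v\,(Uv)^\top\sigma(A_wv)=\operatorname{tr}(U^\top A_w)/(2m).
$$

The two functions $\|Uv\pm\sigma(A_wv)\|$ are $C$-Lipschitz in $v$ and have second moments at most $C$. Gaussian concentration and polarization show that, except with probability $Ce^{-c\varepsilon^2m}$,

$$
\big|(Uv)^\top\sigma(G_lw)-2^{-(L-l+2)}\mathbf 1^\top w\big|\le C\varepsilon. \tag{9}
$$

We make this uniform by Maurey's sampling argument. Put $r=\lceil\varepsilon^{-2}\rceil$. There are at most $(2n+1)^r$ averages of $r$ vectors chosen from zero and the signed coordinate vectors. The width assumption allows a union bound in (9) over all these averages.

Any $w$ with $\|w\|_1\le1$ is the mean of a distribution on those $2n+1$ vectors. The average $w'$ of $r$ independent draws from it satisfies

$$
\mathbb E\big[\|G_l(w-w')\|^2+|\mathbf 1^\top(w-w')|^2\big]\le C/r.
$$

Some average attains this bound, so (9) extends to the whole $\ell_1$ unit ball. Take $c_l=2^{L-l+2}Uv$, use homogeneity, and replace $\varepsilon$ by $\varepsilon/C$. ∎

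## B. Proof of Proposition 2

We rescale a long run to the unit time interval. The starting weights become small, and the activities become Lipschitz in time. We can then apply (E1) and (E2) on short windows, where the activities are nearly constant.

If $S<R^2$, the proposition follows from $\|\delta\|_\infty\le S$. Assume $S\ge R^2$, and put $\mu=R^2/S\le1$.

Parameterize the run by its training length $s\in[0,S]$. In online mode, interpolate the weights and $\delta$ linearly between updates. Put $\tau=s/S$ and $u(\tau)=d\delta/ds$, so that $\|u\|_1\le1$ in both modes. Define $\alpha_0=1$ and $\alpha_l=\eta_lS\alpha_{l-1}^2\ge1$, and set

$$
\bar W_l=\frac{W_l}{\eta_lS\alpha_{l-1}},\qquad \bar H_l=\frac{H_l}{\alpha_l},\qquad \bar a=\frac{a}{\eta_{L+1}S\alpha_L},\qquad \bar\delta=\frac\delta S.
$$

Homogeneity and (1) give

$$
\bar H_l=\sigma(\bar W_l\bar H_{l-1}),\qquad \frac{d\bar W_l}{d\tau}=G_l\operatorname{diag}(u)\bar H_{l-1}(\tau^-)^\top,\qquad \frac{d\bar a}{d\tau}=\bar H_L(\tau^-)u. \tag{10}
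$$

Here $\tau^-=\tau$ in flow mode and $\tau^-=\lfloor S\tau\rfloor/S$ in online mode, so $|\tau-\tau^-|\le\mu$. The rescaled starting weights satisfy the bounds in (2) with $\mu$ in place of $R$.

Define

$$
b_l(\tau)=\int_0^\tau\bar H_lu\,d\tau'\quad(0\le l\le L),\qquad N_l(\tau)=\Big(\int_0^\tau\operatorname{diag}(u)\bar H_{l-1}^\top\,d\tau'\Big)\bar H_{l-1}(\tau)\quad(1\le l\le L).
$$

In particular, $b_0=X\bar\delta$ and $N_1=\operatorname{diag}(\bar\delta)K$.

**Lemma 2.** *If the feedback is bounded, the following hold on $[0,1]$.*

1. *The columns of $\bar H_l$ are bounded by $C$ and $C$-Lipschitz in Euclidean norm. The same holds for the columns of $N_l$ in $\ell_1$ norm.*
2. *Every column of $\bar H_l-\sigma(G_lN_l)$ has norm at most $C\mu$.*
3. *$\int_0^\tau\mathbf 1^\top N_lu\,d\tau'=\tfrac12\|b_{l-1}(\tau)\|^2$.*
4. *$\|b_L\|\le C\sqrt\mu$.*

*Proof.* We prove the first two claims by induction from $\bar H_0=X$. Suppose that the columns of $\bar H_{l-1}$ are bounded and Lipschitz. Since $\|u\|_1\le1$, equation (10) gives $\|d\bar W_l/d\tau\|\le C$. Claim 1 follows for $\bar H_l$, and for $N_l$ it follows from the definition.

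The starting weights contribute at most $C\mu$ to each column of $\bar W_l\bar H_{l-1}$. Replacing $\tau^-$ by $\tau$ in (10) changes each column by at most $C\mu$. What remains is $G_lN_l$, which proves claim 2 because $\sigma$ is $1$-Lipschitz.

For claim 3, note that $\mathbf 1^\top N_lu=b_{l-1}^\top\bar H_{l-1}u=b_{l-1}^\top\,db_{l-1}/d\tau$.

For claim 4, write $\eta=\eta_{L+1}$. An online update increases $\|a\|^2$ by

$$
2\eta\,yf(x_i)+\eta^2\|h_L(x_i)\|^2\le2\eta+C\eta^2\alpha_L^2.
$$

Thus $\|a\|^2\le R^2+2\eta S+C\eta^2S\alpha_L^2$ throughout the run. In flow mode, convexity gives

$$
\frac{d}{dt}\|a\|^2=2\eta\,e^\top F\le2\eta\big(\mathcal L(0)-\mathcal L(F)\big)\le2\eta R,
$$

so $\|a\|^2\le R^2+2\eta RS$. In either mode, division by $\eta^2S^2\alpha_L^2$ gives $\|\bar a\|^2\le C\mu$. Finally, (10) and claim 1 give $\|\bar a-b_L\|\le C\mu$. ∎

We now prove the proposition. Put $\beta_l=\mu+\sup_\tau\|b_l(\tau)\|$, so that $\beta_l\le C$ and $\beta_L\le C\sqrt\mu$.

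Fix $l\ge1$ and put $\omega=\min(1,\sqrt{\beta_l})$. Let $I$ be a window of length at most $\omega$, with left endpoint $\tau_0$, and put $w=\int_Iu$. We have $\|\int_I\bar H_lu\|\le2\beta_l$. Claims 1 and 2 of Lemma 2 then give

$$
\|\sigma(G_lN_l(\tau_0))w\|\le2\beta_l+C\omega^2+C\mu\le C\beta_l. \tag{11}
$$

By (E1) and the Lipschitz bound on $N_l$,

$$
\Big|\int_I\mathbf 1^\top N_lu\Big|\le|\mathbf 1^\top N_l(\tau_0)w|+C\omega^2\le CQ\beta_l.
$$

Any subinterval of $[0,1]$ splits into at most $2/\omega\le C/\sqrt{\beta_l}$ such windows. Claim 3 therefore gives $\sup\|b_{l-1}\|^2\le CQ\sqrt{\beta_l}$. Hence $\beta_{l-1}\le C\sqrt Q\,\beta_l^{1/4}$, and downward induction yields

$$
\beta_l\le CQ^{2/3}\mu^{4^{l-L}/2}\qquad(0\le l\le L). \tag{12}
$$

Let $D=\sup_\tau\|\bar\delta(\tau)\|_\infty$. If $D\le4\beta_0$, then (12) gives $D\le CQ\mu^\theta$. Otherwise, choose an interval on which $\|\bar\delta\|_\infty$ starts at $D/2$, ends at $D$, and never falls below $D/2$. On this interval,

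$$
\|X\bar\delta\|\le\beta_0\le D/4\le\tfrac12\|\bar\delta\|_\infty.
$$

Split it into windows as above, with $l=1$. By (E2) and (11), the increment $w$ of $\bar\delta$ over each window satisfies $D\|w\|_\infty\le CQ\beta_1$. The sum of these increments has sup norm at least $D/2$. Therefore $D^2\le CQ\sqrt{\beta_1}$, and (12) again gives $D\le CQ\mu^\theta$. Multiplying by $S$ proves the proposition. ∎

## C. Proofs of the convergence results

Theorems 1 and 2 compare the upper bound on integrated error with the growth that persistent loss would cause. For both, we work on the event of Proposition 1(a), with $Q=P^C$. This event depends only on the inputs and the reference network.

**Proof of Theorem 1.** Consider the first $S$ updates. Let $y^{(j)}\in\{\pm1\}^n$ be the labeling of phase $j$. An update in that phase increases $(y^{(j)})^\top\delta$ by one if its label agrees with $y^{(j)}$, and decreases it by one otherwise. The total change in one phase is at most $2n\max\|\delta\|_\infty$, where the maximum is over the run. Summing over phases and applying Proposition 2 gives

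$$
S-2E\le CnJQ\,R^{2\theta}S^{1-\theta}.
$$

Either $S\le4E$, or the left side is at least $S/2$. In the latter case $S\le R^2(CnJQ)^{1/\theta}\le R^2(JP)^C$. ∎

**Proof of Corollary 1.** With high probability, (2) holds with $R=3$, and initially $|f(x_i)|<1$ for all $i$. Theorem 1 bounds the number of updates, and the first example presented causes one. Call its input $x_i$, and put $h=h_{l-1}^{(0)}(x_i)$.

At any later time, $W_l-W_l^{(0)}=G_lA$. Row $i$ of $A$ is $y_i$ times the sum of the activities $h_{l-1}(x_i)^\top$ over all updates on $x_i$. Each of these activities has a nonnegative inner product with $h$, and the first equals $h$. Hence $|(Ah)_i|\ge\|h\|^2$. By (5) and Step 1 of Appendix A,

$$
\|G_lAh\|\ge\sqrt\lambda\,\|h\|^2\ge P^{-C}.
$$

Reducing $\zeta$ by a constant factor accounts for all the events used. ∎

**Proof of Theorem 2.** The right side of (1) is locally Lipschitz in the weights, so there is a unique maximal solution. Convexity gives

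$$
\mathcal L(F)-\mathcal L(F^*)\le e^\top F^*-e^\top F.
$$

Since $d\|a\|^2/dt=2\eta_{L+1}e^\top F$, integration yields

$$
\int_0^t\mathcal L(F^{(s)})\,ds\le t\,\mathcal L(F^*)+\delta(t)^\top F^*+R^3/2. \tag{13}
$$

Taking $F^*=0$ bounds the integral by $Rt+R^3/2$. A nonnegative function with $R$-Lipschitz gradient satisfies $\|\nabla\mathcal L\|^2\le2R\mathcal L$. The Cauchy–Schwarz inequality therefore gives $S\le C\sqrt n\,R^2(1+t)$.

In particular, $\int\|e\|_1$ is bounded on bounded time intervals. By (1) and induction over layers, so are the weights. The solution thus exists for all time. For $t\ge1$, Proposition 2 gives $\|\delta(t)\|_\infty\le(RP)^Ct^{1-\theta}$. Substitute this into (13) and divide by $t$. ∎

**Proof of Theorem 3.** Apply Proposition 1(b) with $\varepsilon=c_0\gamma^{2^L}$, where $c_0>0$ depends only on $L$ and is chosen below. Consider the first $S$ updates. We may assume $S\ge R^2$, and we use the rescaling of Appendix B.

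Apply the inequality of Proposition 1(b) to each column of $N_l$, multiply by the corresponding coordinate of $u$, and integrate. Claims 1–3 of Lemma 2 give

$$
\big|c_l^\top b_l(\tau)-\tfrac12\|b_{l-1}(\tau)\|^2\big|\le C(\varepsilon+\mu).
$$

Starting from claim 4 and descending through the layers, we obtain

$$
\|b_0(1)\|\le C(\sqrt\mu+\varepsilon)^{2^{-L}}.
$$

Each update increases $x_*^\top X\delta$ by at least $\gamma$, so $\|b_0(1)\|=\|X\delta\|/S\ge\gamma$. For sufficiently small $c_0$, these two inequalities force $\sqrt\mu\ge c\gamma^{2^L}$. Since $\mu=R^2/S$, this gives $S\le CR^2\gamma^{-2^{L+1}}$. ∎
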